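\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Eb}{\bar E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\diff}{\mathrm d}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal sample sizes for estimating odds and log odds with guaranteed accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unbiased sequential estimators of the odds and log odds of a Bernoulli parameter $p=1-q$ are constructed whose relative variance or variance, respectively, is exactly a prescribed value $A$ for all $p$. For both problems the smallest worst-case value of $pq\E[N]$, where $N$ is the sample size, is determined exactly. The log odds estimator attains it for every $A\le\pi^2/6$, even when biased competitors are allowed. As $A\to0$, the optimal average sample size for unbiased estimation is obtained through its constant term: it is $(1/A+2q)/(pq)-2$ for the odds and $(1/A+1/2)/(pq)-2$ for the log odds. These values are attained for all $p$ simultaneously, and cannot be improved on average over any interval.
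\end{abstract}

\section{Introduction}
\label{sec: intro}

Let $p\in(0,1)$ be the success probability in a sequence of independent Bernoulli trials, and write $q=1-p$. The quantities to be estimated are the \emph{odds} $\gamma=p/q$ and the \emph{log odds} $\phi=\log\gamma$. The two problems will be labelled by $\kappa=1$ and $\kappa=0$ respectively.

The error of an estimate is taken to be $\delta=\hat\gamma/\gamma-1$ in the first problem and $\delta=\hat\phi-\phi$ in the second, and its \emph{risk} is $R=\E[\delta^2]$. A procedure \emph{guarantees} accuracy $A$ if $R\le A$ for all $p$. For an unbiased procedure with sample size $N$, the bound of \citet{Wolfowitz47} reads $R\E[N]\ge1/(pq)$ in both problems, and the \emph{efficiency} is defined as $1/(pqR\E[N])$.

\citet[theorems~1 and~3]{Mendo24} obtained unbiased estimators with guaranteed accuracy by combining two inverse binomial samples. For an integer $r\ge2$, they satisfy
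\begin{align}
\label{eq: Mendo odds}
R&<\frac1{r-1}, & \E[N]&=\frac{r-1+2q}{pq} &&\text{(odds)},\\
\label{eq: Mendo log}
R&<\frac1{r-5/4}\left(1-\frac7{(4r-1)^2}\right), & \E[N]&=\frac r{pq} &&\text{(log odds)}.
\end{align}
There is a gap between these results and Wolfowitz's bound. The present paper determines how much of it can be removed.
\begin{itemize}
\item Unbiased estimators based on a single sample set are given for which $R=A$ identically in $p$, with no rounding of the target (Theorems~\ref{th: odds} and~\ref{th: log}). For the log odds the average sample size is below that required by \eqref{eq: Mendo log} for all $p$. For the odds, Proposition~\ref{prop: odds} reduces that in \eqref{eq: Mendo odds} for all $p$ and $r\ge3$.
\item The least possible value of $\sup_p pq\E[N]$ is found exactly, over all stopping rules (Theorems~\ref{th: odds minimax} and~\ref{th: log minimax}). The log odds estimator attains it.
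\item For small $A$, the optimal average sample size is found as a function of $p$ to within $o(1)$ observations (Theorems~\ref{th: attain} and~\ref{th: converse}).
\end{itemize}
The method also applies to the log odds ratio of two populations (Proposition~\ref{prop: LOR}).

The closest later works are \citet{Mendo25, Mendo26}, which extend guaranteed accuracy to two populations; the second still uses the estimators behind \eqref{eq: Mendo odds} and \eqref{eq: Mendo log}. Unbiased estimation under general binomial sampling plans goes back to \citet{Girshick46} and \citet{DeGroot59}. The idea of obtaining unbiasedness by omitting the observation that triggers stopping appears, for means, in \citet{Pathak76} and \citet{Kremers87}. Stopping when the observed information reaches a threshold was studied asymptotically by \citet{Robbins74} and \citet{Siegmund82}, and the rules below are corrections of that one. The trigamma function was used by \citet{Opheusden20} to estimate the variance of an unbiased estimator of $\log p$. For $p$ itself, \citet{Huber17} gave a randomized estimator whose relative error has a distribution free of $p$. Second-order lower bounds in sequential estimation were obtained from Bayes risks by \citet{Woodroofe85} and \citet{Tahir89}, and general higher-order expansions are developed in \citet{Okamoto91}. Those works do not impose exact unbiasedness together with a risk bound for all $p$.

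The following terminology and standard facts are needed. The numbers of successes and failures in the first $n$ trials are $S_n$ and $F_n$. At a lattice point $(s,f)$, $n$ stands for $s+f$, and $P(s,f)=\binom ns p^sq^f$. A \emph{procedure} consists of a stopping time $N$, almost surely finite for every $p$, and an estimate computed at that time; both may use auxiliary randomness. Its likelihood is $p^{S_N}q^{F_N}$ with respect to a $\sigma$-finite measure that does not depend on $p$. If $\E[N]<\infty$, Wald's identities give
\begin{equation}
\label{eq: Wald}
\E[S_N]=p\E[N],\qquad \E[(S_N-pN)^2]=pq\E[N].
\end{equation}
Harmonic numbers are written $H_k$, with $H_0=0$, and $z_+=\max\{z,0\}$. The trigamma function $\psi'(z)=\sum_{j\ge0}(z+j)^{-2}$ satisfies, for $z\ge1$,
\begin{equation}
\label{eq: trigamma}
\frac1z<\psi'(z)<\frac1z+\frac1{2z^2}+\frac1{6z^3}<\frac1{z-1/2},
\qquad \psi'(z)=\frac1{z-1/2}+O(z^{-3}).
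\end{equation}

\section{Sampling with monotone rules}
\label{sec: monotone}

A \emph{monotone rule} is a function $W(s,f)\in[0,1]$ that is non-increasing in each argument, equals $1$ when $s=0$ or $f=0$, and vanishes at some point. With $U$ uniform on $(0,1)$ and independent of the trials, let
\begin{equation}
\label{eq: N}
N=\min\{n: W(S_n,F_n)<U\},\qquad (S,F)=(S_{N-1},F_{N-1}).
\end{equation}
Thus $S$ and $F$ are the counts \emph{without the last observation}. The variable $N$ has geometrically decreasing tails, and by monotonicity
\begin{equation}
\label{eq: continue}
\{N>n\}=\{W(S_n,F_n)\ge U\}.
\end{equation}
Define
\begin{align*}
g_1(s,f)&=\frac s{f+1}, & V_1(s,f)&=\frac{n+1}{(s-1)(f+1)}=\frac{s(f+2)}{(s-1)(f+1)}-1,\\
g_0(s,f)&=H_s-H_f, & V_0(s,f)&=\psi'(s+1)+\psi'(f+1),
\end{align*}
with $V_1=\infty$ for $s\le1$. Both $V_0$ and $V_1$ are non-increasing in each argument.

Let $\E_\kappa$ denote expectation when the walk $(S_n,F_n)$ starts from $(2\kappa,-2\kappa)$, with $W$ extended by $1$ to $f<0$; thus $\E_0=\E$. For $n\ge1$ put
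\[
D_\kappa G(s,f)=\frac{s-2\kappa}n\bigl(G(s-1,f)-G(s,f)\bigr)+\frac{f+2\kappa}n\bigl(G(s,f-1)-G(s,f)\bigr),
\]
where a term with zero coefficient is omitted, and write $D=D_0$. For $s\ge1+2\kappa$ and $f\ge1$, direct computation gives
\begin{equation}
\label{eq: DV}
D_0V_0=\frac1{sf}\left(\frac fn+\frac sn\right),\qquad
D_1V_1=\frac{f+2}{(s-1)f(f+1)}\left(\frac fn+\frac sn\right),
\end{equation}
where the two summands correspond, in order, to those in the definition of $D_\kappa$.

\begin{lemma}
\label{lem: unbiased}
For any monotone rule, $\E[g_1(S,F)]=\gamma$ and $\E[g_0(S,F)]=\phi$. If $W=1$ for $s\le2\kappa$, the risk of $g_\kappa(S,F)$ is
\begin{equation}
\label{eq: risk}
R=\sum_{W(s,f)<1}P(s-2\kappa,f+2\kappa)\,(1-W(s,f))\,D_\kappa V_\kappa(s,f)=\E_\kappa[V_\kappa(S,F)].
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ have polynomial growth, and write $G_n=G(S_n,F_n)$. Given $S_n$ and $U$, the $n$-th trial is a success with probability $S_n/n$. Hence $\E[G_n-G_{n-1}\mid S_n,U]=-DG(S_n,F_n)$, and
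\begin{equation}
\label{eq: fixed}
\E[G_k]=G_0-\sum_{n=1}^k\E[DG(S_n,F_n)].
\end{equation}
Also, $G(S,F)=G_0+\sum_{n\ge1}\mathbf 1\{N>n\}(G_n-G_{n-1})$. By \eqref{eq: continue} and the geometric tails of $N$,
\[
\E[G(S,F)]=G_0-\sum_{n\ge1}\E[(W\,DG)(S_n,F_n)].
\]
If $\E[G_k]$ converges, subtraction gives
\begin{equation}
\label{eq: key}
\E[G(S,F)]=\lim_{k\to\infty}\E[G_k]+\sum_{n\ge1}\E[((1-W)\,DG)(S_n,F_n)].
\end{equation}
Only points with $s,f\ge1$ contribute to this sum, and at those points
\[
Dg_0=Dg_1=0,\qquad D(g_0^2)=\frac1{sf},\qquad D(g_1^2)=\frac s{f(f+1)^2}.
\]
For $G=g_0,g_1,g_0^2,g_1^2$, the limit in \eqref{eq: key} is $\phi,\gamma,\phi^2,\gamma^2$ respectively. Indeed, $G_k$ converges almost surely to that value, and it is uniformly bounded outside the event $|S_k/k-p|>pq/2$, whose probability is exponentially small. This proves unbiasedness. The first equality in \eqref{eq: risk} follows as well, using \eqref{eq: DV} and, for $\kappa=1$,
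\[
\gamma^{-2}P(s,f)=P(s-2,f+2)\,\frac{(f+1)(f+2)}{s(s-1)}.
\]
By translation, \eqref{eq: fixed} and \eqref{eq: key} also hold for $\E_\kappa$ and $D_\kappa$. Applying the latter to $V_\kappa$, extended by $0$ to $f<0$, gives the second equality, because $V_\kappa$ is bounded and tends to $0$ along that walk.
\end{proof}

The rule that yields a prescribed risk is as follows. Let $0<A\le1$ if $\kappa=1$, or $0<A\le\pi^2/6$ if $\kappa=0$, and write $V=V_\kappa$. The inequality $V(s,f)<A$ forces $s\ge1+2\kappa$ and $f\ge1$. At such points define $x,y\in[0,1)$ by
\[
x(s,f)=\frac{(V(s-1,f)-A)_+}{V(s-1,f)-V(s,f)},\qquad
y(s,f)=\frac{(V(s,f-1)-A)_+}{V(s,f-1)-V(s,f)},
\]
and set
\begin{equation}
\label{eq: W}
W(s,f)=\begin{cases}1 & \text{if } V(s,f)\ge A,\\[1mm]
\dfrac{f\,x(s,f)+s\,y(s,f)}n & \text{if } V(s,f)<A.\end{cases}
\end{equation}
Sampling therefore ends at about the time $V$ falls below $A$, and the randomization compensates for the overshoot.

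\begin{lemma}
\label{lem: exact}
The rule \eqref{eq: W} is monotone, and under it the risk of $g_\kappa(S,F)$ equals $A$ for all $p\in(0,1)$.
\end{lemma}

\begin{proof}
The function $W$ is $1$ on the axes and vanishes at $(k,k)$ for large $k$. Monotonicity needs checking only for steps from a point with $V(s,f)<A$. At such a point $x(s+1,f)=0$. Suppose that
\begin{equation}
\label{eq: decrement}
y(s+1,f)=(y(s,f)-\eta)_+\quad\text{with}\quad \eta\ge\frac f{n(s+1)}.
\end{equation}
Then, writing $y=y(s,f)$,
\[
W(s+1,f)=\left(\frac{sy}n+\frac{fy}{n(n+1)}-\frac{(s+1)\eta}{n+1}\right)_+\le\frac{sy}n\le W(s,f).
\]
In the same way, $W(s,f+1)\le W(s,f)$ if $x(s,f+1)=(x(s,f)-\eta')_+$ with $\eta'\ge s/(n(f+1))$.

For $\kappa=0$ these conditions hold with $\eta=f^2/(s+1)^2$ and $\eta'=s^2/(f+1)^2$. For $\kappa=1$,
\begin{equation}
\label{eq: xy odds}
\begin{split}
x(s,f)&=\left((s-1)^2-(1+A)(s-1)(s-2)\frac{f+1}{f+2}\right)_+,\\
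y(s,f)&=\left((f+1)^2-(1+A)f(f+1)\frac{s-1}s\right)_+.
\end{split}
\end{equation}
Thus \eqref{eq: decrement} holds with $\eta=(1+A)f(f+1)/(s(s+1))$. Since $A>V_1(s,f)$ and $s\ge3$,
\[
\eta'=\frac{(1+A)(s-1)(s-2)}{(f+2)(f+3)}>\frac{s(s-2)}{(f+1)(f+3)}\ge\frac s{n(f+1)}.
\]
This proves monotonicity.

Let $G=\min\{V,A\}$, extended by $A$ to $f<0$. Where $V<A$, the two differences in $D_\kappa G$ are those in $D_\kappa V$ multiplied by $1-x$ and $1-y$ respectively. By \eqref{eq: DV}, $D_\kappa G=(1-W)D_\kappa V$ there. Elsewhere $D_\kappa G=0$ and $W=1$. Hence \eqref{eq: risk} and \eqref{eq: fixed} give
\[
R=\sum_{n\ge1}\E_\kappa[D_\kappa G(S_n,F_n)]=G(2\kappa,-2\kappa)-\lim_{k\to\infty}\E_\kappa[G_k]=A.\qedhere
\]
\end{proof}

The next lemma reduces a bound on $\E[N]$ to inequalities at individual lattice points.

\begin{lemma}
\label{lem: size}
For constants $c_1,c_2,c_3$, let
\[
e(s,f)=(n+1)\left(\frac{c_1}{s+1}+\frac{c_2}{f+1}-1\right)-c_3.
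\]
Assume that at every point with $V(s,f)\ge A$:
\begin{enumerate}
\item[(i)] $e(s,f)\ge0$;
\item[(ii)] $(s+1)\,e(s,f)\ge f\,x(s+1,f)$ if $V(s+1,f)<A$;
\item[(iii)] $(f+1)\,e(s,f)\ge s\,y(s,f+1)$ if $V(s,f+1)<A$.
\end{enumerate}
Then the rule \eqref{eq: W} satisfies $\E[N]\le c_1/p+c_2/q-c_3$.
\end{lemma}

\begin{proof}
Let $L=n+1+e=c_1(1+g_1(f,s))+c_2(1+g_1(s,f))-c_3$, so that $DL=0$ for $s,f\ge1$. Let $G=\min\{n+1,L\}=L-(e)_+$. By (i), $G(0,0)=1$.

Consider a point with $n\ge1$. If $e\ge0$, then $G=n+1$ there and $G\le n$ at its predecessors, so $-DG\ge1\ge W$. If $e<0$, then $V<A$ by (i), and hence $s,f\ge1$. In that case (ii) and (iii) give
\[
-DG=\frac{s\,(e(s-1,f))_++f\,(e(s,f-1))_+}n\ge\frac{fx+sy}n=W,
\]
because $x$ or $y$ vanishes if the corresponding predecessor has $V<A$. By \eqref{eq: continue} and \eqref{eq: fixed},
\[
\sum_{n=0}^k\Pr[N>n]\le\E[G_k]\le\E[L(S_k,F_k)],
\]
and the last term tends to $c_1/p+c_2/q-c_3$.
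\end{proof}

\section{Estimation of odds}
\label{sec: odds}

The odds are estimated by applying \eqref{eq: N} and \eqref{eq: W} with $V=V_1$, and taking
\begin{equation}
\label{eq: odds estimator}
\hat\gamma=\frac S{F+1}.
\end{equation}

\begin{theorem}
\label{th: odds}
For $0<A\le1$ and $p\in(0,1)$, the estimator \eqref{eq: odds estimator} satisfies
\[
\E[\hat\gamma]=\gamma,\qquad \frac{\Var[\hat\gamma]}{\gamma^2}=A,\qquad
\E[N]\le\frac{1/A+2q+A}{pq}-1.
\]
\end{theorem}

\begin{proof}
The equalities follow from Lemmas~\ref{lem: unbiased} and~\ref{lem: exact}. For the inequality, put $\mu=1/A$ and apply Lemma~\ref{lem: size} with $c_1=\mu+2+A$, $c_2=\mu+A$, $c_3=1$. Consider a point with $V_1\ge A$, that is, with
\[
Q=\mu(n+1)-(s-1)(f+1)\ge0.
\]

If $s<\mu$, then $c_1>s+2$, so $e\ge(n+1)/(s+1)-1\ge0$. Both successors have $V_1>A$, since $V_1(s,f)>1/(s-1)$ for $s\ge2$. Conditions (ii) and (iii) are therefore void.

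Let $s\ge\mu$. Expanding the definition of $e$ gives
\[
(s+1)(f+1)\,e=(n+2)Q-2(f+1)+A(n+1)(n+2).
\]
Put $B=2n+3-s-\mu$. Using $\mu(n+2)=Q+\mu+(s-1)(f+1)$ and then $Q(Q-B)\ge-B^2/4$,
\begin{align*}
&\mu(s+1)(f+1)\,e-(s+1)(f+2)Q\\
&\qquad=Q(Q-B)+(n+1)(n+2)-2\mu(f+1)\\
&\qquad\ge(s+\mu)\left(f+\frac32+s-\frac{s+\mu}4\right)-\frac14-2\mu(f+1)\ge\mu-\frac14>0.
\end{align*}
Thus $(f+1)e\ge A(f+2)Q$, which gives (i). By \eqref{eq: xy odds}, $x(s+1,f)=AsQ/(f+2)$ and $y(s,f+1)=A(f+2)Q/s$ whenever these are defined, so (ii) and (iii) hold too.
\end{proof}

For a target $A$, \eqref{eq: Mendo odds} calls for $(\lceil1/A\rceil+2q)/(pq)$ observations on average. The bound in Theorem~\ref{th: odds} is smaller whenever $\lceil1/A\rceil-1/A+pq>A$. This leaves out extreme values of $p$ when $1/A$ is an integer or slightly below one. A small change in Mendo's estimator gives an improvement that includes those cases.

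\begin{proposition}
\label{prop: odds}
For each integer $m\ge2$ there is an unbiased estimator of $\gamma$ such that, for all $p$,
\[
R<\frac1m,\qquad \E[N]=\frac{m+2q}{pq}-\frac{m(m-1)}{(m+1)^2}.
\]
\end{proposition}

\begin{proof}
Put $\omega=m(m-1)/(m+1)^2$. Take $N_2$ observations, up to the $m$-th failure. If the first of them is a success, set $k=m+1$ with probability $\omega$; in all other cases set $k=m+2$. Take $N_1$ further observations, up to the $k$-th success. Then $\E[N]=m/q+(m+2-\omega p)/p$, as claimed.

Given the first sample set and $k$, the variable $\hat p=(k-1)/(N_1-1)$ has mean $p$ and variance at most $p^2q/(k-2+2p)$ \citep{Pathak84}. Hence $\hat pN_2/m$ is unbiased for $\gamma$. The second moment of $qN_2/m$ is $1+p/m$. Conditioned on an initial success it is $\beta=((m+q)^2+mp)/m^2<(m+1)^2/m^2$. Therefore
\begin{align*}
R&\le\left(1+\frac q{m+2p}\right)\left(1+\frac pm\right)-1+\frac{\omega\beta pq}{(m+2p)(m-1+2p)}\\
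&=\frac1m-\frac{pq}{m+2p}\left(\frac1m-\frac{\omega\beta}{m-1+2p}\right)<\frac1m.\qedhere
\end{align*}
\end{proof}

The limit to such improvements is given next.

\begin{theorem}
\label{th: odds minimax}
Let $0<A\le1$, $m=\lfloor1/A\rfloor$ and $\tau=1/A-m$. Among all unbiased procedures for $\gamma$ that guarantee accuracy $A$, the minimum of $\sup_p pq\E[N]$ is
\[
C_1(A)=\frac1A+2+\frac{\tau(1-\tau)A}{1+A}.
\]
\end{theorem}

\begin{proof}
The decreasing affine function $\ell(k)=(2m+4-k)/((m+1)(m+2))$ agrees with $1/(k-1)$ at $k=m+2$ and $k=m+3$, and $\ell(C_1(A))=A/(1+A)$. By convexity and $\ell(0)\le1$, it satisfies $\ell(k)\le1/\max\{k-1,1\}$ for all integers $k\ge0$.

Suppose that $pq\E[N]\le C$ for all $p$. Give $p$ a beta prior with parameters $(\varepsilon,2)$, where $0<\varepsilon<1$. The prior mean of $1/q$ is $1+\varepsilon$, so by \eqref{eq: Wald} the marginal mean of $S_N$ is at most $C(1+\varepsilon)$. The posterior is beta with parameters $a=S_N+\varepsilon$ and $b=F_N+2$. If $a>2$, the minimum over $z$ of the posterior mean of $(z/\gamma-1)^2$ is
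\[
1-\frac{b(a-2)}{(b+1)(a-1)}\ge\frac1{a-1}.
\]
If $a\le2$ the minimum is $1$, since only $z=0$ gives a finite value. In both cases it is at least $\ell(S_N)/(1+\varepsilon)$.

If $\hat\gamma$ is unbiased with risk at most $A$, then $\hat\gamma/(1+A)$ has risk at most $A/(1+A)$. Consequently
\[
\frac A{1+A}\ge\frac{\ell(C(1+\varepsilon))}{1+\varepsilon},
\]
and letting $\varepsilon\to0$ gives $C\ge C_1(A)$.

For attainment, draw $K\in\{m,m+1\}$ with $\E[1/(K+1)]=A/(1+A)$, so that $\E[K]+2=C_1(A)$. Apply the estimator in \eqref{eq: Mendo odds} with $r=K+1$, and multiply it by $(1+A)K/(K+1)$. The result is unbiased, and its second moment is less than $\gamma^2(1+A)^2\E[K/(K+1)]=\gamma^2(1+A)$. Lastly, $pq\E[N]=\E[K]+2q<C_1(A)$.
\end{proof}

In particular, for integer $1/A$ the worst-case constant in \eqref{eq: Mendo odds} is optimal, and Proposition~\ref{prop: odds} retains it. The estimator \eqref{eq: odds estimator} is within $A$ of the optimal constant for every target.

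\section{Estimation of log odds}
\label{sec: log}

The log odds are estimated by applying \eqref{eq: N} and \eqref{eq: W} with $V=V_0$, and taking
\begin{equation}
\label{eq: log estimator}
\hat\phi=H_S-H_F.
\end{equation}
For $0<A\le\pi^2/6$, let $r$ be the positive integer with $\psi'(r+1)<A\le\psi'(r)$, and define
\begin{equation}
\label{eq: C0}
C_0(A)=r+r^2(\psi'(r)-A).
\end{equation}
This is the piecewise linear function that takes the value $r$ at $\psi'(r)$ for every positive integer $r$.

\begin{theorem}
\label{th: log}
For $0<A\le\pi^2/6$ and $p\in(0,1)$, the estimator \eqref{eq: log estimator} satisfies
\[
\E[\hat\phi]=\phi,\qquad \Var[\hat\phi]=A,\qquad
\E[N]\le\frac{C_0(A)}{pq}<\frac{1/A+1/2+A/3}{pq}.
\]
\end{theorem}

The bound on the sample size rests on an inequality for the trigamma function.

\begin{lemma}
\label{lem: trigamma}
For integers $b\ge a\ge1$ and $r\ge1$,
\begin{equation}
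\label{eq: lemma trigamma}
a(b-1)\bigl(\psi'(a)+\psi'(b)-\psi'(r)\bigr)\le(a+b-1)\left(\frac ra+\frac rb-1\right).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq: trigamma}, $(b-1)\psi'(b)\le1-1/(2b)$. If $r\ge a$, then $\psi'(a)-\psi'(r)\le(r-a)/a^2$. The left-hand side of \eqref{eq: lemma trigamma} is then at most $(b-1)(r-a)/a+a$, and the right-hand side is at least $(b-1)(r-a)/a+r$.

Now let $k=a-r\ge1$. The trapezoidal rule for the convex function $z^{-2}$ gives
\[
\psi'(r)-\psi'(a)\ge\frac1r-\frac1a+\frac12\left(\frac1{r^2}-\frac1{a^2}\right)=\frac k{ar}\left(1+\frac{a+r}{2ar}\right).
\]
It follows that the right-hand side of \eqref{eq: lemma trigamma} minus the left-hand side is at least $X+Y-2k$, where
\[
X=\frac{ar}b\left(1-\frac1a+\frac1{2r}\right),\qquad
Y=\frac{(b-1)k^2}{ar}\left(1+\frac1k+\frac1{2r}\right).
\]
Put $z=1/(a-1)$. Then $1/r\ge z$, $1/k\ge z$ and $1-1/b\ge1-1/a=1/(1+z)$, so
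\[
\frac{XY}{k^2}\ge\frac{(1+z/2+z^2/2)(1+3z/2)}{(1+z)^2}\ge1.
\]
Hence $X+Y\ge2\sqrt{XY}\ge2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: log}]
The equalities follow from Lemmas~\ref{lem: unbiased} and~\ref{lem: exact}. In Lemma~\ref{lem: size} take $c_1=c_2=C_0(A)$ and $c_3=0$. The pair $(C_0(A),A)$ is a convex combination of $(r,\psi'(r))$ and $(r+1,\psi'(r+1))$. Taking the same combination of two instances of \eqref{eq: lemma trigamma}, with $a=\min\{s,f\}+1$ and $b=\max\{s,f\}+1$, gives
\[
e(s,f)\ge\max\{(s+1)f,\ s(f+1)\}\,(V_0(s,f)-A).
\]
At a point with $V_0\ge A$ this implies (i). It also implies (ii) and (iii), because in those conditions $x(s+1,f)=(s+1)^2(V_0(s,f)-A)$ and $y(s,f+1)=(f+1)^2(V_0(s,f)-A)$. Thus $\E[N]\le C_0(A)/(pq)$.

Lastly, \eqref{eq: trigamma} and \eqref{eq: C0} give $C_0(A)<2r-r^2A+1/2+1/(6r)$. Here $2r-r^2A\le1/A$, and $1/(2r)\le1/(r+1)<A$.
\end{proof}

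The constant $C_0(A)$ cannot be reduced, even at the price of bias.

\begin{theorem}
\label{th: log minimax}
For $0<A\le\pi^2/6$, every procedure for $\phi$ that guarantees accuracy $A$, whether unbiased or not, has $\sup_p pq\E[N]\ge C_0(A)$.
\end{theorem}

\begin{proof}
With $r$ as in \eqref{eq: C0}, let $\ell(k)=\psi'(r)-(k-r)/r^2$. Then $\ell(C_0(A))=A$. For integers $k\ge1$, convexity and termwise comparison give
\[
\ell(k)\le\psi'(k)\le(1+\varepsilon)^2\psi'(k+\varepsilon).
\]
For small $\varepsilon>0$ the inequality between the outer terms also holds at $k=0$, since $\psi'(\varepsilon)>\varepsilon^{-2}$.

Suppose that $pq\E[N]\le C$ for all $p$, and use the prior from the proof of Theorem~\ref{th: odds minimax}. The posterior variance of $\phi$ is $\psi'(S_N+\varepsilon)+\psi'(F_N+2)$, which is at least $\ell(S_N)/(1+\varepsilon)^2$. Averaging gives $A\ge\ell(C(1+\varepsilon))/(1+\varepsilon)^2$. Letting $\varepsilon\to0$ yields $C\ge C_0(A)$.
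\end{proof}

The risk bound in \eqref{eq: Mendo log} exceeds $1/(r-1/2)$, and hence exceeds $\psi'(r)$. Whenever that bound certifies a target $A\le\pi^2/6$ with parameter $r$, it follows that $C_0(A)<r$, and \eqref{eq: log estimator} uses fewer observations on average for every $p$. For instance, a root-mean-square error of $0.2$ requires $27/(pq)$ observations according to \eqref{eq: Mendo log}, whereas $C_0(0.04)\approx25.51$. By Theorem~\ref{th: log}, the efficiency of \eqref{eq: log estimator} is greater than $1/(1+A/2+A^2/3)$. For small $A$, the bound on the loss of efficiency thus decreases from about $5A/4$ to about $A/2$, and Theorem~\ref{th: log minimax} shows that this is optimal.

\section{Optimal average sample size for small error}
\label{sec: second}

The lower bounds above are driven by extreme values of $p$. The following two theorems show that, for small $A$, the optimal average sample size as a function of $p$ is
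\begin{equation}
\label{eq: nu}
\nu_\kappa(p,A)=\frac1{pq}\left(\frac1A+\frac{(1+\kappa-2p)^2}2\right)=
\begin{cases}\dfrac{1/A+2q}{pq}-2 & \text{if }\kappa=1,\\[3mm]
\dfrac{1/A+1/2}{pq}-2 & \text{if }\kappa=0.\end{cases}
\end{equation}

To reach this value, the information in the last observation will be recovered. For a large parameter $t$, let $w=t^{1/3}$, and let $T$ be uniform on the interval with centre $t-3/4+\kappa/2$ and length $2w$. Put $u=s-3/4-\kappa$ and $v=f-3/4+\kappa$. Define $\rho(s,f)=uv/(u+v)$ if $u,v>0$, and $\rho(s,f)=0$ otherwise. The stopping time and the estimate are
\begin{equation}
\label{eq: second estimator}
N=\min\{n:\rho(S_n,F_n)>T\},\qquad \E[g_\kappa(S,F)\mid S_N,F_N].
\end{equation}
This is the monotone rule $W=\Pr[T\ge\rho]$, followed by Rao--Blackwellization. Given the final point $(s,f)$, the probabilities that the last trial was a success or a failure are proportional to $s(W(s-1,f)-W(s,f))$ and $f(W(s,f-1)-W(s,f))$. The estimate is therefore an explicit average of two values, with weights free of $p$.

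\begin{theorem}
\label{th: attain}
There are absolute constants $K_1$, $K_2$ and $A_0>0$ such that, for $\kappa\in\{0,1\}$ and $A<A_0$, the procedure \eqref{eq: second estimator} with $t=1/A+K_1A^{1/3}$ is unbiased, guarantees accuracy $A$, and satisfies
\[
\bigl|\E[N]-\nu_\kappa(p,A)\bigr|\le\frac{K_2A^{1/3}}{pq}\qquad\text{for all }p\in(0,1).
\]
\end{theorem}

\begin{proof}
Unbiasedness follows from Lemma~\ref{lem: unbiased}. All $O$ terms below refer to $t\to\infty$ and are uniform in $p$.

\emph{Position at stopping.} This part holds under both $\E_0$ and $\E_1$. The increments of $\rho$ lie in $[0,1]$, so $Y=T-\rho(S,F)\in[0,1]$. Since $uv/(u+v)\le\min\{u,v\}$, both $S$ and $F$ are at least $t/2$ for large $t$. Let $\hat p=S_N/N$ and $\hat q=1-\hat p$. Doob's inequality for the reverse martingale of sample means, over $n\ge t$, shows that $\hat p-p$ is $O(t^{-1/2})$ in $L^2$.

Call the final point $(s,f)$ \emph{interior} if $[\rho(s,f)-1,\rho(s,f)]$ lies in the range of $T$. If this fails, $T$ is within $1$ of an endpoint of its range, which has probability $1/w$. The increments of $\rho$ into the final point are
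\begin{align*}
\alpha&=\rho(s,f)-\rho(s-1,f)=\frac{v^2}{(u+v)(u+v-1)}=\hat q^2(1+O(1/t)),\\
\beta&=\rho(s,f)-\rho(s,f-1)=\hat p^2(1+O(1/t)).
\end{align*}
Let $\sigma$ be the conditional probability, given the final point, that the last trial was a success. At an interior point, under $\E_j$,
\begin{equation}
\label{eq: sigma}
\sigma=\frac{(s-2j)\alpha}{(s-2j)\alpha+(f+2j)\beta}=\hat q+O(1/t).
\end{equation}
Given also the last trial, $Y$ is uniform on $(0,\alpha)$ for a success and on $(0,\beta)$ for a failure. Since $p^3+q^3=1-3pq$, it follows that
\[
\E_j[Y]=\frac{1-3pq}2+O(t^{-1/3}).
\]
Let $h=SF/(S+F)$. The function $sf/n$ has gradient $(f^2/n^2,s^2/n^2)$ and second derivatives $O(1/n)$, so
\[
T-Y=\rho(S,F)=h-\frac34+\frac32\hat p\hat q-\kappa(1-2\hat p)+O(1/t).
\]
Consequently $h-T$ is bounded, and for $j=0,1$,
\begin{equation}
\label{eq: Eh}
\E_j[h]=t-\frac{1-\kappa}2+\kappa(1-2p)+O(t^{-1/3}).
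\end{equation}

\emph{Risk.} The definition of $V_1$, or \eqref{eq: trigamma} for $V_0$, gives
\[
\frac1{V_\kappa(S,F)}=h+\frac{1-\kappa}2-\kappa(1-2\hat p)-\hat p\hat q+O(1/t).
\]
This variable is always $t+O(w)$, and by \eqref{eq: Eh} its mean under $\E_\kappa$ is $t-pq+O(t^{-1/3})$. Expand its reciprocal about $t$, with remainder $O(w^2/t^3)$. By Lemma~\ref{lem: unbiased}, the risk of $g_\kappa(S,F)$ is
\begin{equation}
\label{eq: before RB}
\frac1t+\frac{pq}{t^2}+O(t^{-7/3}).
\end{equation}
For either rule, the same lemma and its version with successes and failures exchanged give
\begin{equation}
\label{eq: L2}
\Var\left[\frac S{F+1}\right]=O(\gamma^2/t),\qquad
\Var\left[\frac F{S+1}\right]=O(\gamma^{-2}/t),
\end{equation}
because $S,F\ge t/2$.

At the final point $(s,f)$, the two possible values of $g_\kappa(S,F)$ differ by
\[
\frac n{sf}\left(\frac s{f+1}\right)^\kappa=\frac{1+O(w/t)}t\,g_1(S,F)^\kappa.
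\]
Conditioning on that point therefore reduces the risk by
\[
\frac{1+O(w/t)}{t^2}\E\left[\sigma(1-\sigma)\left(\frac{g_1(S,F)}\gamma\right)^{2\kappa}\right]=\frac{pq}{t^2}+O(t^{-7/3}),
\]
where \eqref{eq: sigma} and \eqref{eq: L2} have been used. Together with \eqref{eq: before RB}, this gives $R=1/t+O(t^{-7/3})$. Hence $R\le A$ for all $p$ if $K_1$ is large enough and $A$ is small enough.

\emph{Sample size.} Write $N+1=S+F+2=Z\Lambda/(pq)$, where
\[
Z=\frac{(S+1)(F+1)}{S+F+1},\qquad \Lambda=pq\left(2+\frac S{F+1}+\frac F{S+1}\right).
\]
Each fixed value of $T$ defines a monotone rule, so $\E[\Lambda\mid T]=1$ by Lemma~\ref{lem: unbiased}. By \eqref{eq: L2}, $\Var[\Lambda]=O(1/t)$. Moreover $Z=h+1-\hat p\hat q+O(1/t)$, so $Z-T$ is bounded. Thus
\[
pq(\E[N]+1)=\E[Z]+\E[(Z-T)(\Lambda-1)]=\E[h]+1-pq+O(t^{-1/2}).
\]
Substituting \eqref{eq: Eh} gives $pq\E[N]=t+(1+\kappa-2p)^2/2+O(t^{-1/3})$, which completes the proof.
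\end{proof}

The converse requires no regularity of the stopping rule. Its proof combines the integration by parts behind the van Trees inequality \citep{Gill95} with a second-order score, as in the bound of \citet{Bhattacharyya46}.

\begin{theorem}
\label{th: converse}
Let $\kappa\in\{0,1\}$, and let $I\subset(0,1)$ be a compact interval of positive length. For each $A$, consider any procedure that is unbiased and has $R\le A$ for all $p\in I$. Then
\[
\liminf_{A\to0}\int_I\bigl(\E[N]-\nu_\kappa(p,A)\bigr)\,\diff p\ge0.
\]
\end{theorem}

\begin{proof}
Use $\phi$ as the parameter, let $\Phi$ be the interval that corresponds to $I$, and let $\partial$ denote differentiation in $\phi$ with the data held fixed. Put
\[
M=S_N-pN,\qquad J=pqN,\qquad c=1+\kappa-2p.
\]
Then $M$ is the derivative of the log-likelihood, $\partial M=-J$, $\partial J=(1-2p)J$ and $\partial\delta=-1-\kappa\delta$. Since $\diff p=pq\,\diff\phi$, the claim is
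\begin{equation}
\label{eq: claim}
\liminf_{A\to0}\int_\Phi\left(\E[J]-\frac1A\right)\diff\phi\ge\frac12\int_\Phi c^2\,\diff\phi.
\end{equation}
It may be assumed that $\E[J]$ is integrable over $\Phi$.

Fix a smooth function $\chi$, not identically zero, with compact support in the interior of $\Phi$. Give $\phi$ a density proportional to $\chi^2$, and let $\lambda=2\chi'/\chi$. Write $\Eb$ and $\|\cdot\|$ for expectation and $L^2$ norm under the joint law of $\phi$ and the data. Then $\|\lambda\|<\infty$, and $\|M\|^2=\Eb[J]<\infty$ by \eqref{eq: Wald}. Integration by parts in $\phi$ and Fubini's theorem give
\begin{equation}
\label{eq: parts}
\Eb[\partial\xi+(M+\lambda)\xi]=0
\end{equation}
for any function $\xi$ of $\phi$ and the data that is smooth in $\phi$ and makes both summands integrable.

Let $\xi$ and $\partial\xi$ be bounded, and put $\zeta=\partial\xi+(M+\lambda-\kappa)\xi$. Applying \eqref{eq: parts} to $\delta\xi$ and to $M\xi$ gives $\Eb[\delta\zeta]=\Eb[\xi]$ and $\Eb[M\zeta]=\Eb[(J-\kappa M)\xi]$. The choice $\xi=1$, together with unbiasedness, shows that $\Eb[\delta M]=1$. Hence
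\begin{equation}
\label{eq: Delta}
0\le\|\delta-AM\|^2\le A^2\Delta,\qquad\text{where }\Delta=\Eb[J]-1/A.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq: CS}
\bigl(\Eb[(1-AJ+\kappa AM)\xi]\bigr)^2=\bigl(\Eb[(\delta-AM)\zeta]\bigr)^2\le\Delta\,\|A\zeta\|^2.
\end{equation}
It will be shown that $\liminf\Delta\ge\Eb[c^2]/2$. For this it suffices to consider sequences $A\to0$ along which $\Delta$ is bounded, so that $\|M\|=O(A^{-1/2})$.

First take $\xi=\tanh(1-AJ)$. Both $\xi$ and $\partial\xi$ are bounded uniformly in $A$, and \eqref{eq: CS} gives $\Eb[(1-AJ)\tanh(1-AJ)]=O(A^{1/2})$. Therefore
\begin{equation}
\label{eq: concentration}
\Eb|AJ-1|\to0.
\end{equation}
Let $n_0=\lfloor1/(Apq)\rfloor$. Orthogonality of martingale increments gives
\[
A\,\|M-(S_{n_0}-pn_0)\|^2=A\Eb[pq\,|N-n_0|]\to0.
\]
By the central limit theorem, $A^{1/2}M$ converges in distribution, jointly with $\phi$, to a standard normal variable independent of $\phi$.

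Let $K=2\max_I1/(pq)$, and let $B$ be the indicator of $\{N\le K/A\}$, which depends on the data only. By \eqref{eq: concentration}, $B\to1$ in probability. The variables $AJB$ are uniformly bounded. Since $|M|B\le\max_{n\le K/A}|S_n-pn|$, Doob's inequality shows that each moment of $A^{1/2}MB$ given $\phi$ is bounded uniformly in $A$ and $\phi$.

Now take $\xi=cMB$. Then
\[
A\zeta=c(AM^2-AJ)B+A\bigl(\partial c+c(\lambda-\kappa)\bigr)MB.
\]
The second summand has norm $O(A^{1/2})$. The normal limit and the moment bounds thus give $\|A\zeta\|^2\to2\Eb[c^2]$, and also $\Eb[AM\xi]\to\Eb[c]$. Applying \eqref{eq: parts} to $c(1-AJ)B$,
\[
\Eb[(1-AJ)\xi]=\Eb[c(1-2p)AJB]-\Eb[(\partial c+c\lambda)(1-AJ)B]\to\Eb[c(1-2p)].
\]
The left-hand side of \eqref{eq: CS} therefore tends to $(\Eb[c^2])^2$, and $\liminf\Delta\ge\Eb[c^2]/2$.

Lastly, \eqref{eq: Delta} holds for every $\chi$, so $\E[J]\ge1/A$ almost everywhere on $\Phi$. For $0\le\chi\le1$, the left-hand side of \eqref{eq: claim} is then at least
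\[
\liminf_{A\to0}\int_\Phi\chi^2\left(\E[J]-\frac1A\right)\diff\phi\ge\frac12\int_\Phi\chi^2c^2\,\diff\phi.
\]
Letting $\chi$ increase to $1$ on the interior of $\Phi$ proves \eqref{eq: claim}.
\end{proof}

For integer $1/A$, the average sample size in \eqref{eq: Mendo odds} is $\nu_1(p,A)+2$. Asymptotically, two observations can therefore be saved at every $p$, and no more than two on average over any interval. For the log odds, the saving with respect to \eqref{eq: Mendo log} is at least $3/(4pq)+2-o(1)$ observations.

\section{Discussion and further work}
\label{sec: discussion}

A single sample set suffices for unbiased estimation of the odds or log odds with prescribed risk. The argument uses little more than exchangeability and the monotonicity of the rule, and so it is not limited to one population.

Consider two independent populations with parameters $p_i=1-q_i$, $i=1,2$, sampled in pairs. Let $k_1,k_2$ be the numbers of successes and failures in the first population, and $k_3,k_4$ those in the second. Stop at the first number $N$ of pairs for which $\sum_j\psi'(k_j)\le A$, where $\psi'(0)=\infty$. Let $K_1,\dots,K_4$ be the counts without the last pair.

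\begin{proposition}
\label{prop: LOR}
For $A>0$ and $p_1,p_2\in(0,1)$, the estimator $H_{K_1}-H_{K_2}-H_{K_3}+H_{K_4}$ is unbiased for $\log(p_1q_2/(p_2q_1))$, its variance is at most $A$, and
\[
\E[N]\le\left(\frac1A+\frac32\right)\left(\frac1{p_1q_1}+\frac1{p_2q_2}\right).
\]
\end{proposition}

\begin{proof}
The event $\{N>n\}$ is determined by the counts after $n$ pairs. Given those counts, the two components of the $n$-th pair are independent. Hence \eqref{eq: key} holds, with $D$ now averaging over independent backward steps in the two populations, and only points with all $k_j\ge1$ contribute.

Let $g=H_{k_1}-H_{k_2}-H_{k_3}+H_{k_4}$ and $V=\sum_j\psi'(k_j+1)$. At those points $Dg=0$ and $D(g^2)=1/(k_1k_2)+1/(k_3k_4)=DV$. As in Lemma~\ref{lem: unbiased}, the estimator is unbiased with variance $\E[\sum_j\psi'(K_j+1)]$. This is at most $A$, because each final count is at most $K_j+1$.

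Let $z=\sum_j1/(K_j+1)$. By the same argument applied to $(n+1)/(k_j+1)$, $\E[Nz]=1/(p_1q_1)+1/(p_2q_2)$. If $z<2/3$, all $K_j$ are positive and \eqref{eq: trigamma} gives $A<\sum_j\psi'(K_j)<z/(1-3z/2)$. Thus $(1/A+3/2)z\ge1$, which also holds if $z\ge2/3$. Multiplying by $N$ and taking expectations gives the bound.
\end{proof}

The efficiency of this estimator with respect to the Cram\'er--Rao bound for paired samples is therefore at least $1/(1+3A/2)$ for all $p_1,p_2$. By comparison, the bound in \citet[theorem~4]{Mendo26} contains the factor $1-\max\{p_1,p_2\}$.

Some questions remain. The constants in Theorem~\ref{th: attain} have not been evaluated, so the estimators of Sections~\ref{sec: odds} and~\ref{sec: log} are the ones with an explicit guarantee at a given $A$. Theorem~\ref{th: converse} concerns averages over intervals, and makes no claim about a procedure tailored to one value of $p$. It has also not been determined whether a single procedure can attain both the exact worst-case constant $C_\kappa(A)$ and the expansion \eqref{eq: nu}.

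\end{document}
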